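# Group Testing with Contagious Agents: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheraghchi, Hormati, Karbasi and Vetterli proposed to find $k$ infected people among $n$ by sending agents into the population and testing only the agents. In their model an infected agent never passes the disease on, and $O(k\log n)$ agents identify a random infected set. We ask how many agents are needed when the disease travels in both directions.

For all constant positive transmission probabilities, the answer is $\min\{n,\sqrt{nk}+k^2\}$ up to logarithmic factors. If agents are at least as contagious as people and $k=\Theta(n^\theta)$ with $0<\theta<1/3$, there is a sharp threshold at $\sqrt{nk\ln k/2}\,/\ln 2$ agents. It is attained, with a linear-time decoder, by a design that uses the secondary infections as an error-correcting code. If contamination is uncertain and an agent may meet each person only once, the optimum in the same range is $\Theta(\sqrt{nk}\log n)$. The lower bounds hold for every non-adaptive schedule of contacts and every decoder.

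## I. Introduction

Group testing, which goes back to Dorfman [1], locates a few infected members of a large population by testing pools. Cheraghchi, Hormati, Karbasi and Vetterli [2] suggested forming the pools with *agents*. Each agent meets a number of people and logs the meetings. A meeting with an infected person contaminates the agent with probability $p$. Afterwards the agents are tested, and a decoder infers the infected set from the results and the logs.

Their analysis assumes that a contaminated agent is harmless to the people he meets later. The journal version [3] justifies this by an incubation period. The assumption can fail for a cashier or a cash machine, two of the agents proposed in [2]. It also fails for a probe that is dipped into several specimens in turn.

In this work we drop the assumption. The measurements then alter the signal being measured, and the order of the contacts matters. The task is still to identify the people who were infected at the start.

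One might hope that a careful ordering makes the secondary infections a mild form of noise. We show that no ordering does. Even one infected person requires on the order of $\sqrt n$ agents. Pooling nevertheless remains useful for $k\ll\sqrt n$, and we determine its cost.

## II. Problem Setting and Summary of the Results

There are $n$ people and $m$ agents. A *schedule* is a finite sequence of *contacts* $(a,j)$ between an agent $a$ and a person $j$, fixed in advance. It is *simple* if no pair occurs twice, so a simple schedule is a contact matrix as in [2] with an ordering of its nonzero entries.

Initially the agents are healthy and a set $S$ of $k$ people is infected. Nobody recovers. Independently at each contact:

- an infected person infects a healthy agent with probability $p$;
- an infected agent infects a healthy person with probability $r$.

The *outcome* $Y$ is the set of agents infected at the end. The decoder knows the schedule, the parameters and $Y$, and must output $S$. The model of [2] is the case $r=0$.

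**Example 1.** Let $p=1$. Agent 1 meets persons 1 and 2, then agent 2 meets persons 2 and 3, and then agent 3 meets persons 3 and 1. For $r=0$, the sets $S=\{1\}$ and $S=\{2\}$ have outcomes $\{1,3\}$ and $\{1,2\}$. For $r=1$, both have outcome $\{1,2,3\}$.

Section VI shows that for $r\ge p$ and $k\geq2$, a worst-case guarantee needs $n$ agents. Until then we take $S$ to be a uniformly random $k$-set. After a random relabelling of the people, this is equivalent to the per-instance scenario of [3].

A schedule with a decoder is *reliable* if it recovers $S$ with probability $1-o(1)$ ("with high probability") as $n\to\infty$. Unless stated otherwise, $p,r\in(0,1]$ are constants and $k=o(n)$. We put

$$m^*:=\frac{1}{\ln 2}\sqrt{\frac{nk\ln k}{2}},\qquad \rho:=\min\{1,r/p\}.$$

For $r\ge p$ and $k=\Theta(n^\theta)$, Theorems 8 and 9 determine the number of agents in three regimes.

| Sparsity | Agents necessary and sufficient for reliability |
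|---|---|
| $0<\theta<1/3$ | $(1+o(1))\,m^*$ |
| $1/3<\theta<1/2$ | any $m$ with $m/k^2\to\infty$ |
| $1/2\le\theta<1$ | $(1+o(1))\,n$ |

These designs are simple when $p=r=1$, and otherwise they repeat contacts. For $p<1$, forbidding repetition costs an unbounded factor: in the first regime, simple schedules need $\Theta(\sqrt{nk}\log n)$ agents for every $r>0$ (Theorem 12). For all $p,r,k$, the optimum is $\min\{n,\sqrt{nk}+k^2\}$ up to logarithmic factors, with or without repetition (Theorem 13).

Our approach is to pass to an auxiliary problem. We show that contagion forces the columns of the effective measurement matrix into only $m$ chains under inclusion. Section III proves lower bounds for all such matrices. Section IV gives a matching probabilistic design, Section V treats simple schedules, and Section VI gives an optimal explicit design for the worst case.

We know of no earlier bounds for $r>0$. For $r=0$, the number of agents was bounded by $O(k\log n/p^3)$ in [3], by $O(k\log n/p^2)$ in [4] and, for $k=\Theta(n^\theta)$, by $O(k\log n/p)$ in [5]. For $r=0$ and $p=1$, the sharp threshold is due to Coja-Oghlan et al. [6].

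The way we obtain the constant $\ln^2 2$ from a correlation inequality comes from the "disguised item" arguments of [6]–[9]. Our counting of chains is related to gossip: Brouwer, Draisma and Frenk [10] showed that $m$ gossipers can make at most $\binom m2$ calls in which someone learns something. The last phase of our design is a Bloom filter [11] with one hash function.

Ordered tests also appear in cascaded group testing [12], but they do not change the items. In dynamic group testing [13] and source localization [14] the infection does spread, but the measurements are not what spreads it.

*Remark:* We minimize the number of agents, and our designs infect many healthy subjects on the way. They are therefore suited to specimens and not to people. We leave open the leading constant for $r<p$, which in the first regime we confine to between $\rho m^*$ and $m^*$. We also leave open the logarithmic factors at $\theta=1/3$, and for simple schedules beyond it.

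## III. Chain Setting

For lower bounds we may assume, by conditioning, that the schedule and the decoder are deterministic.

Give each contact $\tau$ an independent *coin* $U_\tau$, uniform on $[0,1]$. Call the contact *outward open* if $U_\tau\le p$ and *inward open* if $U_\tau\le r$. The disease passes from person to agent at outward open contacts, and from agent to person at inward open ones. At most one direction matters at any contact, so this generates the correct process.

Fix the coins. For an agent or person $x$, let $R(x,\tau)$ be the set of agents infected at the end if $x$ alone is infected just before contact $\tau$. This set can only shrink as $\tau$ grows. The effect of several sources is the union of their effects, so

$$Y=\bigcup_{j\in S}C_j,\qquad\text{where } C_j:=R(j,1).$$

For a contact $\tau=(a,j)$, put $J_\tau:=R(a,\tau+1)\cup R(j,\tau+1)$. Then

$$R(j,\tau)=J_\tau\ \text{ if $\tau$ is outward open},\qquad R(a,\tau)=J_\tau\ \text{ if $\tau$ is inward open}.\tag{1}$$

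A *chain* is a sequence of sets, each contained in the next. Call a person *regular* if her first outward open contact is also inward open, or if she has no outward open contact.

**Proposition 2.** *People are regular independently, each with probability at least $\rho$. If $r\ge p$, everyone is regular. The sets $C_j$ of the regular people can be partitioned into $m$ chains.*

*Proof.* Regularity depends only on the coins of a person's own contacts. Given that $\tau=(a,j)$ is the first outward open contact of $j$, its coin is uniform on $[0,p]$. This proves the first two claims.

If that contact is also inward open, then $C_j=R(j,\tau)=R(a,\tau)$ by (1). For each agent $a$, the sets $R(a,\cdot)$ form a chain. A person with no outward open contact has $C_j=\emptyset$, which can be added to any chain. ∎

Counting already gives two obstructions. The first holds even when $p$ and $r$ depend on $n$.

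**Proposition 3.** *Let $P$ be the success probability of any schedule and decoder.*

*(a) For all $p,r>0$,*
$$P\le\frac{1+(1+p/r)m^2}{n-k+1}.$$

*(b) If $r\ge p$, $m\le n$ and $2k\le n$, then*
$$P\le\exp\left(-\binom k2\Big(\frac1m-\frac1n\Big)\right)+\frac{k}{n-2k+1}.$$

*(c) For constant $p,r>0$, if $k\to\infty$ and $m\le\rho n/4$, then $P\le e^{-\Omega(k^2/m)}+o(1)$.*

*Proof.* (a) Call $\tau=(a,j)$ *fresh* if $J_\tau\ne R(a,\tau+1)$. This event is independent of $U_\tau$. By (1), the set $R(a,\cdot)$ changes at every fresh inward open contact of $a$, and it can change at most $m-1$ times. The expected number of fresh contacts is therefore at most $m^2/r$, and that of fresh outward open contacts is at most $pm^2/r$.

If the first outward open contact of $j$ is not fresh, then $C_j$ is one of the at most $m^2$ sets $R(a,\cdot)$. Counting the empty set, the number $N$ of distinct sets $C_j$ satisfies $\mathbb EN\le1+m^2+pm^2/r$. Now fix the coins and draw the members of $S$ one at a time. Given the first $k-1$, the decoder is correct for at most $N$ of the $n-k+1$ choices of the last.

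(b) Fix the coins. The outcome is determined by the highest member of $S$ in each chain that $S$ meets. By Maclaurin's inequality, there are at most $\binom mk(n/m)^k$ ways to choose $k$ people from $k$ different chains. Hence

$$P\le\frac{\binom mk(n/m)^k+\sum_{i<k}\binom ni}{\binom nk}.$$

The first term is zero if $k>m$. Otherwise it equals
$$\prod_{i<k}\frac{1-i/m}{1-i/n}\le\prod_{i<k}e^{-i(1/m-1/n)}.$$
The second term is at most $\sum_{d\ge1}(k/(n-k+1))^d=k/(n-2k+1)$.

(c) With high probability there are $n'\ge\rho n/2$ regular people, and $S$ contains $k'\ge\rho k/4$ of them. Fix the coins and the other members of $S$. The argument for (b) applies with $n'$ and $k'$, and $1/m-1/n'\ge1/(2m)$. ∎

*Remark:* By (a), polylogarithmically many agents can be reliable only if $r/p\le(\log n)^{O(1)}/n$. Thus the assumption $r=0$ in [2] can hardly be relaxed at all.

For the sharp bound we must show that neighbours in a chain get confused. We prove this in a form that allows each person several possible sets, as Section V will require.

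**Definition 4.** In a *chain system*, each person owns a finite set of *states* with a probability distribution on it. Each state $v$ carries a set $C_v\subseteq[m]$. The members of $S$ draw states independently, and the outcome is the union of the sets drawn. Some states are designated as *nodes*. The system has parameters $(h,\beta,\kappa,\lambda)$ if:

1. there are at least $\beta hn$ nodes, and nobody owns more than $h$;
2. the nodes are partitioned into at most $m$ chains, and the nodes in a chain have distinct owners;
3. each node is drawn by its owner with probability at least $\lambda$;
4. each person, with probability at least $\kappa$, draws a set that contains the sets of all her nodes.

We use two standard facts about independent random variables [15]. Harris's inequality says that an intersection of increasing events has probability at least the product of their probabilities. The Efron–Stein inequality says that $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$ whenever $F_j$ does not depend on the $j$th variable.

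**Lemma 5.** *Fix $\beta,\kappa\in(0,1]$ and $\gamma\in(0,1)$. Suppose that $k\to\infty$, $k\le n^{2/5}$, $1\le h\le\ln k$ and $\lambda\ge k^{-(1-\gamma)/3}$. If a chain system with these parameters has*
$$m\le\gamma\beta\sqrt{\kappa h}\;m^*,$$
*then every decoder recovers $S$ with probability $o(1)$.*

*Proof.* Let $\tilde O$ hide powers of $\ln k$. Then $m^2=\tilde O(nk)$ and $m=o(n)$. Write $v^-$ for the node just below $v$ in its chain. The *increment* of $v$ is $\Delta_v:=C_v\setminus C_{v^-}$, or $\Delta_v:=C_v$ if $v$ is a bottom node.

Put $\delta:=(1-\gamma)/2$. We generate $S$ in two stages. First include each person in a set $S_0$ independently with probability $(1-\delta)k/n$. Then add uniformly random people until there are $k$. (If $|S_0|>k$, draw $S$ afresh.) The set $S$ is uniform, and with high probability the second stage adds at least $\delta k/2$ people.

Let $S_1$ consist of the members of $S_0$ for whom the event in condition 4 occurs, thinned so that each person belongs to $S_1$ independently with probability exactly
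$$q:=(1-\delta)\kappa k/n.$$
Let $Y_1$ be the union of the sets of all nodes owned by members of $S_1$. It is contained in the union of the sets drawn by $S_0$. Call a node *hidden* if it is not a bottom node and its increment lies in $Y_1$.

Steps 1–3 show that with high probability there are $\Omega(nk^{-\gamma})$ hidden nodes. Step 4 deduces the lemma.

*Step 1: pruning.* Let $D(a)$ be the number of nodes whose set contains agent $a$. These nodes have at least $D(a)/h$ owners, so
$$\Pr[a\notin Y_1]\le e^{-qD(a)/h}.\tag{2}$$
Call $a$ *heavy* if $qD(a)/h\ge3\ln k$. An agent lies in at most one increment per chain. So the expected number of nodes whose increment contains a heavy agent outside $Y_1$ is at most $m^2k^{-3}=o(nk^{-\gamma})$. By Markov's inequality, it suffices to prove the claim after deleting the heavy agents from all sets.

We now have $D(a)=\tilde O(n/k)$ for every $a$, and
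$$\Sigma:=\sum_aD(a)=\sum_v|C_v|=\tilde O(mn/k).$$
Delete the nodes with $|C_v|>\Sigma\ln k/n$. There are at most $n/\ln k$ of them, and they form upper segments of their chains. Their removal changes no other increment and can only shrink $Y_1$.

In Steps 2 and 3, $D$ and $Y_1$ refer to the pruned system. In it, (2) still holds and $|C_v|=\tilde O(m/k)$ for every node.

*Step 2: expectation.* Let $z_v$ be the number of nodes at or above $v$ in its chain. Then
$$D(a)=\sum_{v:\,a\in\Delta_v}z_v.\tag{3}$$
Put $P_v:=\Pr[\Delta_v\subseteq Y_1]$ and $\phi(x):=-\ln(1-e^{-x})$. Harris's inequality and (2) give
$$\ln(1/P_v)\le\sum_{a\in\Delta_v}\phi(qD(a)/h).$$
The maximum of $x\phi(x)$ is $\ln^22$, attained at $x=\ln2$. By (3),
$$\sum_vz_v\ln(1/P_v)\le\sum_{a:\,D(a)>0}D(a)\,\phi(qD(a)/h)\le\frac{mh\ln^22}{q}.$$

Let $W$ be the set of nodes with $P_v<k^{-\gamma}$. Within a chain the numbers $z_v$ are distinct positive integers, so Cauchy–Schwarz gives $\sum_{v\in W}z_v\ge|W|^2/(2m)$. Therefore
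$$|W|^2\le\frac{2m^2h\ln^22}{q\gamma\ln k}\le\frac{\gamma}{1-\delta}\,(\beta hn)^2.$$
Since $\gamma<1-\delta$, there are $\Omega(n)$ nodes outside $W$.

Set $z:=n/(m\ln k)$ and $\sigma:=\Sigma\ln k/(zn)=\tilde O(1)$. Call a node outside $W$ a *target* if it is not a bottom node, $z_v\ge z$ and $|\Delta_v|\le\sigma$. The first two conditions exclude at most $m+n/\ln k$ nodes. By (3) we have $\sum_{v:\,z_v\ge z}|\Delta_v|\le\Sigma/z$, so the third excludes at most $n/\ln k$ more. Hence there are $\Omega(n)$ targets, and the number $F$ of hidden targets satisfies $\mathbb EF=\Omega(nk^{-\gamma})$.

*Step 3: concentration.* Let $F_j$ be the value of $F$ when $j$ is removed from $S_1$. This removes $\tilde O(m/k)$ agents from $Y_1$. By (3), each agent $a$ lies in the increments of at most $D(a)/z=\tilde O(m/k)$ targets. Thus
$$0\le F-F_j\le B,\qquad\text{where } B=\tilde O(m^2/k^2)=\tilde O(n/k).$$
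The increment of a hidden target is covered by some $\sigma$ or fewer members of $S_1$, and removing anyone else leaves it hidden. So $\sum_j(F-F_j)\le\sigma F$. The Efron–Stein inequality gives
$$\operatorname{Var}F\le B\sigma\,\mathbb EF=o\big((\mathbb EF)^2\big),$$
and the claim follows from Chebyshev's inequality.

*Step 4: switching.* Return to the unpruned system. A *configuration* is the set of $k$ states drawn by $S$. A *move* replaces a node $v$ of the configuration by $v^-$, provided that the owner of $v^-$ is outside $S$ and the outcome does not change.

With high probability, $\Omega(nk^{-\gamma}/h)$ people outside $S_0$ own a hidden node. Condition on $S_0$, its states and $S_1$. By Chebyshev's inequality, with high probability at least
$$Z=\Omega(\lambda k^{1-\gamma}/h)$$
members of $S\setminus S_0$ draw a hidden node. Replacing any one of these nodes by its predecessor preserves the outcome. By condition 2, the probability that $S$ contains the owner of the predecessor of some drawn node is at most $k^2/n=o(1)$. So with high probability the configuration admits at least $Z$ moves.

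Consider a move from a correctly decoded configuration $\omega$ to $\omega'$. Condition 3 gives $\Pr[\omega']\ge\lambda\Pr[\omega]$. Moreover, $\omega'$ determines both $\omega$ and the move. Indeed, the decoder's output on $\omega'$ is the set of owners of $\omega$, and $v^-$ is the only state of $\omega'$ whose owner is outside that set. Summing over all these moves,
$$\lambda Z\cdot\Pr[\text{decoding is correct and there are at least $Z$ moves}]\le1.$$
Since $\lambda Z=\Omega(k^{(1-\gamma)/3}/h)\to\infty$, the lemma follows. ∎

**Theorem 6.** *Let $k\to\infty$ with $k\le n^{2/5}$, and fix $\eta\in(0,1)$. With at most $(1-\eta)\rho\,m^*$ agents, every schedule and decoder succeeds with probability $o(1)$.*

*Proof.* Reveal the coins to the decoder. Give person $j$ a single state with set $C_j$, and call it a node if $j$ is regular. Put $\gamma:=\sqrt{1-\eta}$. By Proposition 2, with high probability this is a chain system with parameters $(1,\gamma\rho,1,1)$. Apply Lemma 5. ∎

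## IV. Probabilistic Design

Classical designs obtain redundancy by having many agents sample each person. Here one of those agents might infect her and mislead the rest. We instead let an infected person contaminate a predictable set of other people, and then sample each person once.

We first assume $p=r=1$. The design has $u$ *rings*, each with $g\ge3$ agents indexed by $\mathbb Z_g$, where $ug\le n$. Set aside fewer than $g$ people and split the rest into groups of size $g$, called *rounds*. Distribute the rounds evenly among the rings. Each ring receives $\ell$ or $\ell-1$ rounds, where $\ell:=\lceil n/(ug)\rceil$. Note that $g\ell\le2n/u$.

Within a ring, a person is labelled $(s,c)$, where $s$ is her round and $c\in\mathbb Z_g$. The schedule has two phases.

- **Ring phase.** Each ring processes its rounds in order. In round $s$, first agent $c$ meets person $(s,c)$ for every $c$. Then agent $c+1$ meets person $(s,c)$ for every $c$.
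- **Reading phase.** Each person in a ring meets one *reader*, chosen independently and uniformly from a set $\mathcal B$ of agents.

In the *separate* variant, $\mathcal B$ consists of additional agents. In the *shared* variant, it consists of all ring agents except agent $0$ of each ring. A person's reading is her last contact, so an infection that she catches there affects no agent.

Suppose that $(s,c)$ is the only member of $S$ in her ring. If the infected agents form the set $A$ halfway through a round, then that round ends with the people in $A\cup(A-1)$ and the agents in $A\cup(A+1)$ infected. In round $s$ we have $A=\{c\}$. By induction, the people infected in the ring phase form the *cone*
$$K(s,c):=\{(s+d,\,c+i):\ d\ge0,\ -1\le i\le d\},$$
restricted to the rounds that exist. All $g$ agents are infected after round $s+g-2$.

We need two properties of cones. First,
$$K(s,c)=\{(s,c-1),(s,c)\}\cup K(s+1,c)\cup K(s+1,c+1).\tag{4}$$
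Second, for $d\le g-3$ the cone meets round $s+d$ in an arc of length $d+2<g$. Hence for $c'\ne c$,
$$K(s,c')\setminus K(s,c)\ \text{ meets each existing round among } s,\dots,s+g-3.\tag{5}$$

### A. Decoding

A person is *marked* if her reader is in $Y$. A ring is *flagged* if it has an agent in $Y\setminus\mathcal B$.

**Cone decoder:** In each flagged ring, consider the people whose whole cone is marked, and output one from the earliest round.

By (4), this takes time $O(n)$ if the rounds are processed backwards.

Call $S$ *scattered* if no member was set aside and no two members share a ring. Call a member *late* if she is in one of the last $g$ rounds of her ring, and let $L$ be the number of late members. Then
$$\Pr[S\text{ is not scattered}]\le\frac{kg}{n}+\binom k2\frac2u\le\frac{2k^2}{u},\qquad \mathbb EL\le\frac{kug^2}{n}.\tag{6}$$
Let $I$ be the union of the cones of the members of $S$.

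**Lemma 7.** *Suppose that $S$ is scattered and, in the shared variant, that $L=0$. Condition on $S$ and on the readers of the people in $I$. Let $\pi$ be the fraction of $\mathcal B$ that lies in $Y$. Then the cone decoder errs with probability at most $kg\pi^{g-2}+Lg\pi$.*

*Proof.* Under these hypotheses the flagged rings are exactly those that meet $S$. The conditioning determines $Y$. Everyone in $I$ is marked, and the other people in the rings are marked independently with probability $\pi$.

If the decoder errs in the ring of $(s,c)\in S$, then some $(s',c')\ne(s,c)$ with $s'\le s$ has a fully marked cone. If $s'<s$, then by (4) this cone contains both $K(s,c')$ and $K(s,c'+1)$. So we may assume $s'=s$, which leaves fewer than $g$ candidates. By (5), each candidate needs $g-2$ specified people outside $I$ to be marked, or at least one if $(s,c)$ is late. A union bound completes the proof. ∎

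### B. Number of Agents

For general $p$ and $r$, repeat each contact $\lceil2\ln n/\min\{p,r\}\rceil$ times in a row. There are at most $3n$ original contacts, so with probability at least $1-3/n$ the process runs as if $p=r=1$. It therefore suffices to analyse the design in that case.

**Theorem 8.** *Let $k\to\infty$ with $k\ln k=o(n^{1/3})$, and fix $\eta\in(0,1)$.*

1. *There is a reliable schedule with at most $(1+\eta)m^*$ agents and decoding time $O(n)$. For $p=r=1$ it is simple and has at most three contacts per person.*
2. *If $r\ge p$, then with at most $(1-\eta)m^*$ agents every schedule and decoder succeeds with probability $o(1)$.*

*Proof.* Part 2 is Theorem 6. For part 1, use the shared variant with
$$m:=\lfloor(1+\eta)m^*\rfloor,\qquad g:=\lceil(1+\eta)\log_2k\rceil,\qquad u:=\lfloor m/g\rfloor.$$
Both bounds in (6) are $O\big(\sqrt{(k\ln k)^3/n}\big)=o(1)$. So with high probability $S$ is scattered and $L=0$. Also, $|\mathcal B|=(1-o(1))m$ and $\ell=(1+o(1))n/m\to\infty$.

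A cone that starts in round $s$ has at most $g(\ell-s+1)$ members. This quantity is at most $g\ell$, and its average over the population is $(1+o(1))g\ell/2$. By Chebyshev's inequality, with high probability
$$\frac{|I|}{|\mathcal B|}\le(1+o(1))\frac{kgn}{2m^2}=\frac{\ln2}{1+\eta}+o(1).$$
The readers of $I$ are independent and uniform. By the bounded differences inequality, with high probability they make up at most a fraction $1-2^{-1/(1+\eta)}+o(1)$ of $\mathcal B$. The ring phase infects only $kg=o(m)$ agents. Hence $\pi\le1/2$ with high probability, and Lemma 7 bounds the remaining error by $4gk^{-\eta}=o(1)$. By averaging, some fixed choice of readers is reliable.

To make the schedule simple, omit a reading if the two parties have already met. When $L=0$, all agents of a ring that meets $S$ are infected in the ring phase, so the outcome is unchanged. ∎

For larger $k$, the main obstruction is that two infected people may fall into the same chain.

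**Theorem 9.** *Let $k=\Theta(n^\theta)$. If $1/3<\theta<1/2$, a reliable schedule with $m$ agents exists if and only if $m/k^2\to\infty$. If $1/2\le\theta<1$ and $r\ge p$, then $n$ agents suffice and $(1-o(1))n$ are necessary.*

*Proof.* The two lower bounds follow from Proposition 3(c) and 3(b), respectively. With $n$ agents we can give each person an agent of her own.

For $m<n$, use the separate variant with $|\mathcal B|=ug$, so that $m=2ug$ after rounding down. For scattered $S$ we always have $\pi\le kg\ell/(ug)\le8kng/m^2$. By (6) and Lemma 7, the error probability is at most
$$\frac{8k^2g^3}{m}+kg\left(\frac{8kng}{m^2}\right)^{g-2}.\tag{7}$$
If $m/k^2\to\infty$, then $kn/m^2=O(n^{1-3\theta})$. So (7) tends to zero for any constant $g$ with $(g-2)(3\theta-1)>\theta$. ∎

## V. Simple Schedules

In [2], an agent has only one chance to be contaminated by a given person. We now impose the same restriction. Repetition can be imitated by replacing an agent with a *team* of $H:=\lceil16\ln n/(pr)\rceil$ agents. Each of his contacts becomes $H$ consecutive contacts, one with each team member. This keeps a simple schedule simple.

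**Lemma 10.** *Take a schedule with at most $3n$ contacts and replace its agents by teams. With probability at least $1-3/n$, the process follows that of the original schedule with $p=r=1$, where a team counts as infected if any member is.*

*Proof.* We maintain the invariant that each team is either entirely healthy or has at least $pH/2$ infected members. When an infected person meets a healthy team, the Chernoff bound shows that fewer than $pH/2$ members are infected with probability at most $e^{-pH/8}\le n^{-2}$. When an infected team meets a healthy person, she escapes with probability at most $(1-r)^{pH/2}\le n^{-2}$. Take a union bound over the contacts. ∎

Some loss is unavoidable. For $p<1$, many infected people fail to transmit at each of their first $\Omega(\log k)$ contacts. Each person therefore needs a place in that many chains.

**Proposition 11.** *Let $p<1$, and let $k\to\infty$ with $k\le n^{2/5}$. There is $\varepsilon=\varepsilon(p,r)>0$ such that every simple schedule with at most $\varepsilon\sqrt{nk}\ln k$ agents succeeds with probability $o(1)$, whatever the decoder.*

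*Proof.* Let $h:=\lfloor\alpha\ln k\rfloor$, where the constant $\alpha\in(0,1]$ is so small that $p(1-p)^h\ge k^{-1/6}$ for large $k$. Add $h$ agents who meet everyone at the very end and whom the decoder ignores. The schedule is still simple, and everyone now has at least $h$ contacts.

We generate the outcome in a different way. Besides the coins, give each person $j$ an independent *delay* $G_j$ with $\Pr[G_j=i]=p(1-p)^{i-1}$ for $i\ge1$. Initially all agents and people are *inactive*. If $j\in S$ is still inactive when her $G_j$th contact begins, she *fires*, and both parties to that contact become active. At every other contact, activity spreads according to the coin, as the disease does.

Declare the infected participants to be the active ones together with $S$. This process has the correct law. The only case to check is the $i$th contact of an inactive $j\in S$ with an inactive agent. The past then reveals only that $G_j\ge i$, so she fires, and infects him, with probability $p$.

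If $j\in S$ never fires, then $S$ and $S\setminus\{j\}$ have the same outcome. Correctly decoded sets have distinct outcomes. So for fixed coins and delays, at most $\binom n{k-1}$ correctly decoded sets have a member who never fires. They contribute at most $k/(n-k+1)=o(1)$ to the success probability.

Define $C_{j,i}:=J_\tau$, where $\tau$ is the $i$th contact of $j$, and $C_{j,i}:=\emptyset$ if there is no such contact. When all members of $S$ fire, the outcome is $\bigcup_{j\in S}C_{j,G_j}$. It remains to show that no decoder recovers $S$ from this union.

Fix the coins. Take the pairs $(j,i)$ as states, merging those beyond a person's last contact into one. Call $(j,i)$ a node if $i\le h$ and its contact $\tau=(a,j)$ is open in both directions. We check Definition 4.

1. With high probability there are at least $\beta hn$ nodes, where $\beta:=\min\{p,r\}/2$.
2. By (1), a node has $C_{j,i}=R(a,\tau)$. So the nodes at each agent form a chain. Their owners are distinct because the schedule is simple.
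3. Each node is drawn with probability at least $\lambda:=k^{-1/6}$.
4. By (1), a node also has $C_{j,i}=R(j,\tau)\subseteq C_{j,1}$. So we may take $\kappa:=p$.

Lemma 5 with $\gamma=1/2$ now applies whenever $m+h\le\frac12\beta\sqrt{ph}\,m^*$. The right side is $\Theta(\sqrt{nk}\ln k)$. ∎

To match this bound we use teams only in the rings. The readings are then unreliable, so we make the decoder tolerate missing marks, in the spirit of the distance decoder of [2].

**Theorem 12.** *Let $p<1$ and $k=\Theta(n^\theta)$ with $0<\theta<1/3$. The number of agents necessary and sufficient for a reliable simple schedule is $\Theta(\sqrt{nk}\log n)$.*

*Proof.* Necessity is Proposition 11. For sufficiency, use the separate variant with
$$u:=\lceil\sqrt{nk}/\ln n\rceil,\qquad g:=\lceil44\ln k/p\rceil,\qquad|\mathcal B|:=\lceil4kg\ell/p\rceil,$$
and replace the ring agents by teams. The number of agents is $ugH+|\mathcal B|=O(\sqrt{nk}\log n)$.

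By (6) and Lemma 10, with high probability $S$ is scattered, $L=0$, the ring phase leaves exactly the people in $I$ infected, and the flagged rings are those that meet $S$. Condition on $S$ and on such a ring phase.

Let $M_j$ indicate that $j$ is marked. In each flagged ring, output the person whose cone $K$ has the largest score $\sum_{j\in K}(M_j-p/2)$.

For $j\in I$, let $X_j$ indicate that her reading is outward open. The $X_j$ are independent Bernoulli$(p)$ variables, and $M_j\ge X_j$. Given these variables and the readers of $I$, people outside $I$ are marked independently with probability at most $|I|/|\mathcal B|\le p/4$.

Let $K=K(s,c)$ be the true cone in a ring and $K'=K(s',c')$ another cone in that ring. The score of $K'$ minus that of $K$ is at most
$$T:=\sum_{j\in K'\setminus K}(M_j-p/2)-\sum_{j\in K\setminus K'}(X_j-p/2).$$
Therefore
$$\Pr[T\ge0]\le\mathbb E\,2^T\le\big(2^{-p/2}(1+p/4)\big)^{|K'\setminus K|}\big(2^{p/2}(1-p/2)\big)^{|K\setminus K'|}\le e^{-p|K\triangle K'|/11}.$$

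The two cones differ in each of the rounds $s,\dots,s+g-3$. This follows from (5) if $s'=s$, and otherwise their arcs have different lengths. They also differ in the $|s-s'|$ rounds that only one of them meets. So $|K\triangle K'|\ge(g-2+|s-s'|)/2$. Summing over $(s',c')$ and over the $k$ flagged rings, the error probability is $O(kg\,e^{-pg/22})=O(g/k)=o(1)$. ∎

Combining the bounds gives the general law.

**Theorem 13.** *For all constant $p,r\in(0,1]$ and $1\le k=o(n)$, every reliable schedule has $\Omega(\min\{n,\sqrt{nk}+k^2\})$ agents. There is a reliable simple schedule within a factor $(\log n)^{O(1)}$ of this bound.*

*Proof.* By passing to subsequences, we may treat the ranges of $k$ separately. For bounded $k$, use Proposition 3(a). For $k\to\infty$, Proposition 3(c) gives $m=\Omega(\min\{n,k^2\})$. Theorem 6 gives $m=\Omega(\sqrt{nk})$ if $k\le n^{2/5}$, and for larger $k$ we have $\sqrt{nk}\le k^2$.

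For the upper bound, take $g:=\lceil2\log_2n\rceil+2$. Let $m$ be the least multiple of $2g$ above $4\sqrt{kng}+k^2g^4$. If $m<n$, use the separate variant, for which (7) tends to zero. Otherwise give each person her own agent. In either case, apply Lemma 10. ∎

## VI. Explicit Design

We return to the goal of [2], where one realization of the experiment must identify every set of at most $k$ people. This problem has an exact answer.

**Theorem 14.** *If $r\ge p$ and $m<n$, then for every realization of the coins, two sets of size at most two have the same outcome. For $p=r=1$, all sets of size at most one can be distinguished if and only if $n\le m^2-m+1$.*

*Proof.* If $m<n$, Proposition 2 gives people $i\ne j$ with $C_i\subseteq C_j$. Then $\{j\}$ and $\{i,j\}$ have the same outcome.

For the second statement, the sets $C_j$ must be distinct and nonempty. A chain contains at most $m-1$ distinct nonempty proper subsets of $[m]$. Counting $[m]$ itself, we get $n\le m(m-1)+1$.

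To attain this bound, index the agents by $\mathbb Z_m$. Take a person $(a,i)$ for each $a\in\mathbb Z_m$ and $0\le i\le m-2$, and one further person $(0,m-1)$. First, each agent $a$ meets the people $(a,i)$ in decreasing order of $i$. Then each person $(a,i)$ with $i\ge1$ meets agent $a+i$.

If $(a,i)$ is infected, the first stage infects agent $a$ and the people $(a,i')$ with $i'<i$. Hence
$$C_{(a,i)}=\{a,a+1,\dots,a+i\}.$$
These cyclic intervals are distinct and nonempty. ∎

Thus, when $r\ge p$ and $k\ge2$, contagion removes the whole advantage of pooling in the worst case. A vanishing probability of error restores part of it, up to the limits found in Sections III–V.
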